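# First-Miss Ranking: Provable Whole-Session Relevance from Simulated Sessions

Claude

*Autonomous unpublished manuscript*

A user with an intrinsically diverse task needs many aspects of one topic, and a good result page answers some of her later queries before she types them. Raman, Bennett, and Collins-Thompson [2014] proposed optimizing such sessions as a whole, but their guarantee concerns a surrogate score for one page. We study the number of queries typed over the entire session. In our model, each need is met by one result, viewed results stay available, and the engine observes past needs and scrolling. Needs may be arbitrarily correlated, but do not depend on what is displayed. We fill each position by simulating the rest of the session and listing the first need still unmet. With an exact simulator and geometrically distributed browsing depth, this rule requires at most twice the expected number of queries of the optimal adaptive policy. A variant achieves $2+\varepsilon$ for a class of depth distributions that includes fixed page sizes. Under the Small Set Expansion Hypothesis, no smaller factor can be achieved in polynomial time for all mean depths unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also bound the cost of an inexact simulator, and show that co-occurrence statistics of any fixed order cannot give a factor independent of the depth.

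## 1. INTRODUCTION

Planning a trip or learning about a disease takes a series of queries on different aspects of a common theme. Raman et al. [2014] showed that these *intrinsically diverse* (ID) sessions can be mined from logs and shortened by retrieving results for future queries. They closed with a larger goal: to optimize one objective over all the queries and pages of a session.

This is a planning problem. A result shown now may save a query much later, and saving a query also removes an opportunity to show a page. The value of a result therefore depends on the other results, on the joint distribution of future needs, and on all later decisions. Direct dynamic programming has a state for every history and every set of results seen so far.

We show that a rule with no explicit planning comes within a factor of two of the best plan. Table I illustrates it. For each position, the engine draws a new continuation of the session and lists the first need that would force the simulated user to type.

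**Table I. First-Miss Ranking for the Initiator Query [visit lisbon]**

| Position | Simulated continuation | Result listed |
|---|---|---|
| 1 | **flights**, hotels, trams | flights |
| 2 | flights, **hotels**, day trips | hotels |
| 3 | hotels, flights, **weather**, trams | weather |
| 4 | flights, hotels, weather, **sintra** | sintra |

*Note:* The sessions are illustrative. Positions are counted below the answer to the current query.

The rule uses no similarity function or trade-off parameter. It diversifies because a listed aspect cannot be missed again. In the model of Section 3, where needs arise independently of the display and the user views $m$ extra results per page on average, we prove the following.

1. **A factor of two.** With an exact simulator and geometric depth, the rule is a 2-approximation for every session distribution. A second rule achieves $2+\varepsilon$ whenever the probability of reading on does not increase with rank (Theorem 4.5). Neither the factor nor the number of simulations per page depends on the session length or the corpus size.
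2. **Robustness.** If the simulator has Kullback–Leibler error $\Delta$ on whole sessions, the bound for geometric depth becomes $2\,\mathrm{OPT}+2\sqrt{\Delta\,\mathrm{OPT}}+\Delta$ (Corollary 4.6).
3. **Matching hardness.** Under the Small Set Expansion Hypothesis, a factor of $2-\varepsilon$ is NP-hard when $m$ is part of the input (Theorem 5.1).
4. **A limit on statistical rankers.** For these depth distributions, rankers that know the sessions only through statistics of a fixed order lose a factor $\Omega(m^{1/3})$ in the worst case, whatever their running time (Theorem 5.2).

## 2. RELATED WORK

The probability ranking principle [Robertson 1977] orders results by probability of relevance. Maximal marginal relevance (MMR) adds a redundancy penalty [Carbonell and Goldstein 1998], and Fuhr [2008] extends the principle to lists of interactive choices. Dynamic rankings adapt to clicks within a query [Brandt et al. 2011; Raman et al. 2011]. Sessions have also been treated as Markov decision processes and optimized empirically [Guan et al. 2013; Matveev et al. 2026]. We know of no earlier constant-factor guarantee for the number of queries in arbitrarily correlated sessions.

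General methods for stochastic optimization incur losses that we avoid. Adaptive submodular ranking has a factor logarithmic in the number of scenarios [Navidi et al. 2020]. Multistage covering from sampled futures [Gupta et al. 2005; Swamy and Shmoys 2012] has a factor or a sample size that grows with the number of stages.

The closest analysis is that of paging against a distribution [Lund et al. 1999], for which Pabbaraju and Vakilian [2025] proved a factor of two. We follow their plan of imposing a local probabilistic condition and charging against the optimal online policy. Paging loads only the requested item and chooses an eviction, and pairwise statistics suffice there. Our engine chooses many unrequested items at each miss, and no fixed order of statistics suffices.

Several techniques come from elsewhere. Algorithm 1 is the growth rule of internal diffusion-limited aggregation [Diaconis and Fulton 1991], with sessions in place of random walks. On a single page it resembles the round-robin scheduler of Jäger and Warode [2023], in which waiting jobs pass their weight to an available predecessor. Algorithm 2 is analyzed by the quadratic drift method of Tassiulas and Ephremides [1992]. Our use of the chain rule follows Russo and Van Roy [2016]. The hardness proof starts from a theorem of Manurangsi [2017], which builds on Bansal and Khot [2009]. Appendix D combines duality with hypercontractivity, as do Austrin and Håstad [2011].

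*Relation to Raman et al. [2014].* We take from that article the goal of answering future queries, the representation of aspects by document–query pairs, and the practice of holding a session fixed while changing the rankings. Its DynRR algorithm approximates a one-page objective built from relevance and text similarity. The session model below is our own formalization, and our guarantees concern user effort in that model.

## 3. WHOLE-SESSION RANKING

### 3.1. Sessions and Policies

A *result* stands for one aspect. It may be a document or a document–query pair. We identify a need with the result that meets it. A *session* is a random sequence $\omega=(d_1,\dots,d_T)$ of bounded length over a finite set of results, with repetitions allowed. The initiator $d_1$ is fixed, and the distribution $P$ of $\omega$ is otherwise arbitrary. Write $H_t=(d_1,\dots,d_t)$ for the history.

The user has a *seen set*, initially empty. At step $t$ she acts as follows.

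1. If $d_t$ has been seen, she clicks it without typing.
2. Otherwise she types a query. The engine returns a *page* consisting of $d_t$ followed by a ranking of other unseen results.
3. On that page she views $d_t$ and the top $J$ results of the ranking. All of these join the seen set.

The *depth* $J\in\{0,1,2,\dots\}$ is drawn independently for each page, with mean $m\ge1$ and finite variance. Rankings can be padded with results that are never needed, so they do not run out.

A *policy* chooses each ranking, possibly at random, from the history, its earlier rankings, and the earlier depths. Let $N$ be the number of typed queries, including the initiator. Let $\mathrm{OPT}$ be the infimum of $\mathbb E N$ over all policies, with full knowledge of $P$ and unlimited computation.

By Wald's identity, the expected number of results viewed in the rankings is $m\,\mathbb E N$. Thus $\mathbb E N$ measures reading effort as well as typing effort. Every distinct need must eventually be seen, so every policy is trivially within a factor $1+m$ of optimal.

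### 3.2. Browsing Depth

Define the *effective depth*

$$h=\inf_{\ell\ge1}\frac{\mathbb E\min(J,\ell)}{\Pr[J<\ell]},\tag{1}$$

ignoring terms with zero denominator. Then $0<h\le m$. Since $\mathbb E\min(J,\ell)=m-\mathbb E(J-\ell)^+$, we have $h=m$ exactly when

$$\mathbb E(J-\ell)^+\le m\Pr[J\ge\ell]\quad\text{for all integers }\ell\ge0.\tag{2}$$

Such distributions are called *NBUE* ("new better than used in expectation"): a user partway down a page expects to read no more than a user starting one.

Condition (2) holds whenever the probability of reading on does not increase with rank. Examples are constant depth, the geometric depth $\Pr[J\ge j]=\rho^j$ of rank-biased precision [Moffat and Zobel 2008], and geometric depth cut off at a page boundary. For NBUE depth, (1) and the sum of (2) over $\ell$ give, respectively,

$$\Pr[J<\ell]\le \ell/m,\qquad \mathbb E J^2\le 2m^2+m\le3m^2.\tag{3}$$

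## 4. RANKING FROM SIMULATED SESSIONS

The engine has a *simulator*: a distribution $Q$ on sessions with initiator $d_1$, whose support contains that of $P$. Given a history $H$, the engine can draw a continuation from $Q(\cdot\mid H)$, which we call a *rollout*. An autoregressive next-query model provides this kind of access. Let $\operatorname{miss}(\omega',B)$ be the first entry of the continuation $\omega'$ outside the set $B$, or $\bot$ if there is none.

### 4.1. What Should a Page Achieve?

We ask that any result likely to cause the next query also have a proportionate chance of being viewed. A *rule* produces a ranking from the history $H$, the seen set $S$ (including the current need), and fresh randomness.

**Definition 4.1.** Let $A$ be the set of the top $J$ results of the ranking, and let $\omega'$ be an independent rollout. A rule is *$\varepsilon$-balanced* if, for all $H$, $S$, and sets $O$ of results,

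$$\Pr[\operatorname{miss}(\omega',S\cup A)\in O]\le\frac{\mathbb E|A\cap O|}{h}+\varepsilon .\tag{4}$$

This condition concerns one page, but it controls the whole session. We compare a balanced rule with a *reference strategy* run on the same session. At each of its own typed queries, the reference adds the needed result and any further results to its seen set. Its seen set $O_t$ after step $t$ is a function of $H_t$ and a random seed $W$. The seed may be correlated with the session. The pair $(W,\omega)$ is independent of our rule's coins and depths. An ordinary policy is a reference whose seed consists of its own coins and depths.

A *cutoff* is a random step $\tau\in\{1,\dots,T\}$ such that $W$ and $H_t$ determine whether $t\le\tau$. The main example is $\tau=T$.

**THEOREM 4.2.** *Fix a reference strategy and a cutoff. Up to the cutoff, let $N^*$ be the reference's expected number of typed queries and $D^*$ its expected number of further results. Let $\bar N$ be the expected number of typed queries up to the cutoff under an $\varepsilon$-balanced rule. Put $\Delta=\mathrm{KL}(P\|Q)+I(W;\omega)$, in nats. Then*

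$$\bar N\le N^*+\Big(\sqrt{D^*/h+\varepsilon\bar N}+\sqrt\Delta\Big)^2 .\tag{5}$$

The proof is in Appendix A. Its idea is to ask whether the reference already held our next missed result when we built our page. If it did not, the reference also pays for a query. Balance charges the remaining misses to results of the reference that our user views, and she views each for the first time only once.

### 4.2. First-Miss Ranking

**ALGORITHM 1: FirstMiss**(history $H$, seen set $S$)

1. **for** $j=1,2,\dots$ **do**
2. &emsp; Draw a new rollout $\omega'$.
3. &emsp; $z_j\leftarrow\operatorname{miss}(\omega',S\cup\{y_1,\dots,y_{j-1}\})$.
4. &emsp; If $z_j\ne\bot$, set $y_j\leftarrow z_j$. Otherwise let $y_j$ be any unseen, unlisted result.
5. &emsp; Output $y_j$ at position $j$.

The algorithm uses one rollout per position and need not know $m$.

**LEMMA 4.3.** *For geometric depth, Algorithm 1 is $0$-balanced.*

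### 4.3. Other Depth Distributions

For general depth we let a stream of simulated users adjust the ranking. A result earns credit when it is missed and spends credit when it is viewed. Let $G\in\{\lfloor h\rfloor,\lceil h\rceil\}$ be a random integer with mean $h$, and put $v=\mathbb EJ^2+\mathbb EG^2$.

**ALGORITHM 2: CreditRank**(history $H$, seen set $S$, rounds $L$)

1. Set $x(d)\leftarrow0$ for all $d\notin S$.
2. **for** $s=0,\dots,L-1$ **do**
3. &emsp; Let $y^{(s)}$ rank the results outside $S$ by decreasing $x$.
4. &emsp; Draw $J$, $G$, and a rollout $\omega'$ independently.
5. &emsp; Let $A$ be the top $J$ results of $y^{(s)}$, and $z\leftarrow\operatorname{miss}(\omega',S\cup A)$.
6. &emsp; Subtract 1 from every positive credit in $A$. If $z\ne\bot$, add $G$ to $x(z)$.
7. **return** $y^{(s)}$ for a uniformly random $s$.

Only positive credits need to be stored.

**LEMMA 4.4.** *For $0<\varepsilon<1$ and $L\ge4mv/(h^2\varepsilon^4)$, Algorithm 2 is $\varepsilon$-balanced. For NBUE depth, $L=\lceil20m/\varepsilon^4\rceil$ suffices.*

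Both lemmas are proved in Appendix B.

### 4.4. How Close to Optimal Are These Rules?

**THEOREM 4.5.** *Let $P$ be any session distribution and let $Q=P$.*

*(a) For geometric depth, Algorithm 1 satisfies $\mathbb EN\le2\,\mathrm{OPT}$.*

*(b) For any depth distribution, Algorithm 2 with $L$ as in Lemma 4.4 satisfies*

$$\mathbb EN\le\frac{1+m/h}{1-\varepsilon}\,\mathrm{OPT}.$$

*For NBUE depth the factor is $2/(1-\varepsilon)$.*

*(c) Let $\alpha$ be the factor in (a) or (b). Fix any policy and any integer $b\ge1$. The corresponding algorithm meets all the needs that this policy meets before its $(b+1)$st query, using at most $\alpha b$ queries in expectation.*

PROOF. Use an ordinary policy as the reference, so that $\Delta=0$. With $\tau=T$, Wald's identity gives $D^*=mN^*$, and (5) becomes $(1-\varepsilon)\bar N\le(1+m/h)N^*$. The two lemmas now give (a) and (b). For (c), let $\tau$ be the last step by which the policy has typed at most $b$ queries. Then $N^*\le b$ and $D^*\le mb$. ∎

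Part (c) expresses the guarantee in terms of relevance delivered, and it holds for all budgets with the same algorithm. As an example outside the NBUE class, suppose rank $i\le10$ of a page is viewed with the DCG probability $1/\log_2(1+i)$, and later ranks are not viewed. Then $m\approx3.544$, $h\approx1.709$, and $1+m/h<3.08$.

### 4.5. How Accurate Must the Simulator Be?

Let $Z$ be side information about the session, such as the user's underlying intent. Let $\mathrm{OPT}_Z$ be the optimum over policies that are told $Z$ in advance.

**COROLLARY 4.6.** *Put $\Delta=\mathrm{KL}(P\|Q)+I(Z;\omega)$. For geometric depth, Algorithm 1, which is not told $Z$, satisfies*

$$\mathbb EN\le2\,\mathrm{OPT}_Z+2\sqrt{\Delta\,\mathrm{OPT}_Z}+\Delta .$$

*For NBUE depth and $\varepsilon\le1/4$, Algorithm 2 satisfies*

$$\mathbb EN\le\frac{(2+\varepsilon)\,\mathrm{OPT}_Z+(1+1/\varepsilon)\Delta}{1-2\varepsilon}.$$

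PROOF. Include $Z$ in the seed of the reference and apply (5) with $D^*=mN^*$ and $h=m$. For the second bound use $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. ∎

When $Z$ is constant, $\Delta$ is the excess log-loss per session of the next-query model. The usual training objective of such a model therefore controls whole-session effort. When $Q=P$ and $Z$ is one of $M$ interpretations of an ambiguous initiator, $\Delta\le\ln M$. This bounds the cost of extrinsic ambiguity on top of intrinsic diversity.

### 4.6. Prefetching and Alternative Answers

*Prefetching.* Suppose the engine chooses how many results to fetch at each query, paying 1 per extra result and $c\ge1$ per query. Let $Q=P$, and fetch a geometric number of results with mean $c$ from Algorithm 1. The expected cost is $2c\bar N\le2(cN^*+D^*)$ by (5), which is at most twice that of any strategy without side information.

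*Alternative answers.* Suppose each need is an observed set of at most $f$ results, any one of which meets it. Redefine $\operatorname{miss}$ to return a uniform member of the first unmet need. The proofs of both lemmas are unchanged. In Appendix A, the probability that the next unmet need intersects the reference's seen set is at most $f$ times the probability that this random member lies in it. The total overlap is at most the size of the reference's final seen set, whose mean is $(1+m)N^*$. For $Q=P$ this gives

$$(1-f\varepsilon)\,\mathbb EN\le\big(1+f(1+m)/h\big)\,\mathrm{OPT}.$$

## 5. LIMITS OF WHOLE-SESSION RANKING

### 5.1. Can the Factor Two Be Improved?

The Small Set Expansion Hypothesis (SSEH) [Raghavendra and Steurer 2010] asserts that for every $\eta>0$ there is a $\mu>0$ for which the following is NP-hard. Given a regular weighted graph, decide whether some set containing a $\mu$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

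**THEOREM 5.1.** *Assume SSEH and fix $\varepsilon>0$. For constant depth, and also for geometric depth, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2-\varepsilon$. Here $m$ is given in unary and $P$ is given as an explicit weighted list of sessions. Moreover, no randomized polynomial-time policy guarantees $\mathbb EN\le(2-\varepsilon)\mathrm{OPT}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix C. The hard topic grows by one page of results per round. An engine that finds a hidden half of the results avoids typing in half the rounds, and the other rounds supply just enough pages to keep up with that half. If there is no such structure, avoiding a query requires nearly all the results, which costs one page per round.

### 5.2. Are Co-occurrence Statistics Enough?

A policy has *order $r$* if it accesses $P$ only through the following statistics:

- the probability that any given set of at most $r$ results occurs in a session;
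- at each typed query, for any set of at most $r$ unseen results, the joint distribution of the steps at which they are next needed, conditional on the history.

It may also use the history itself, the texts of the results, and unlimited computation. Ranking by next-query probability or by probability of relevance to the session has order 1. MMR and DynRR have order 2 when their scores and related queries are derived from text and pairwise co-session counts.

**THEOREM 5.2.** *For every $r\ge1$ there is a $c_r>0$ with the following property. For every NBUE depth distribution with mean $m$ and every policy of order $r$, some session distribution forces*

$$\mathbb EN\ge c_r\,m^{1/3}\,\mathrm{OPT}.$$

The proof is in Appendix D. It uses rare, very broad sessions to cancel every low-order trace of the common, narrow ones.

## 6. SCOPE AND FUTURE WORK

Our results are worst-case statements about a model, and we have not evaluated the algorithms on logs. A need may depend on everything the user has needed before, but not on results she has merely viewed. Also, a click is observed when the need arises. In the user model of Raman et al. [2014], relevant results are clicked as soon as they appear. An engine could use such early clicks to probe the future, and we do not claim the factor two against that engine.

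Three questions remain open. Is there an efficient policy with a universal constant factor for heavy-tailed depth, where $m/h$ is large? What is the best factor for a small fixed depth, which Theorem 5.1 does not address? What is the right dependence on the number $f$ of alternative answers?

## 7. CONCLUSIONS

In the model studied here, whole-session ranking reduces to simulating sessions. For NBUE browsing depth and an exact simulator, a condition on each page separately brings the entire session within a factor $2+\varepsilon$ of optimal. For geometric depth, listing first misses gives a factor of two. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, efficient policies cannot improve on two in general, and statistics of bounded order cannot replace the simulator.

## APPENDIXES

## A. PROOF OF THEOREM 4.2

Let $1=t_1<t_2<\cdots$ be the steps at which the user types under the balanced rule. Let $A_i$ be the set viewed in the $i$th ranking. Let $z_i=d_{t_{i+1}}$, or $z_i=\bot$ if there is no later query. All sums below run over the pages with $t_i\le\tau$.

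*Step 1: Counting queries.* Suppose $t_{i+1}\le\tau$ and $z_i\notin O_{t_i}$. Then the reference types at some step in $(t_i,t_{i+1}]$. Indeed, if it does not type strictly inside this interval, its seen set is unchanged and it must type at $t_{i+1}$. These intervals are disjoint and exclude step 1, where both strategies type. Hence

$$\bar N\le N^*+\mathbb E\sum_i\mathbf 1[z_i\in O_{t_i}].\tag{6}$$

Condition on $W$, $H_{t_i}$, and the rule's coins and depths for pages $1,\dots,i$. This determines $A_i$, $O_{t_i}$, and whether $t_i\le\tau$. For fixed coins and depths, $t_i$ is a stopping time of the history. The continuation therefore has conditional distribution $P(\cdot\mid W,H_{t_i})$.

Let $p_i$ be the conditional probability that $z_i\in O_{t_i}$. Let $q_i$ be the probability of the same event when the continuation is instead drawn from $Q(\cdot\mid H_{t_i})$. The last term of (6) equals $\mathbb E\sum_ip_i$.

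*Step 2: Using balance.* The set $O_{t_i}$ is determined before the coins and depth of page $i$ are drawn. Applying (4) to it gives

$$\mathbb E\sum_iq_i\le\frac1h\,\mathbb E\sum_i|A_i\cap O_{t_i}|+\varepsilon\bar N .$$

The sets $A_i$ are disjoint, since rankings contain only unseen results. A member of $A_i$ is not among $d_1,\dots,d_{t_i}$. If it belongs to $O_{t_i}$, the reference therefore added it as a further result by step $\tau$. Thus

$$\mathbb E\sum_iq_i\le D^*/h+\varepsilon\bar N.\tag{7}$$

*Step 3: Changing the distribution.* Append an end marker to the session. Define segment $i$ to be the entries after $t_i$, up to and including the next typed need or the end marker. Under the conditioning of Step 1, let $k_i$ be the KL divergence between the distributions of this segment under $P(\cdot\mid W,H_{t_i})$ and under $Q(\cdot\mid H_{t_i})$.

The segment determines $z_i$. Data processing and the inequality $\sum_u(\sqrt{a_u}-\sqrt{b_u})^2\le\mathrm{KL}(a\|b)$ give

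$$\sqrt{p_i}\le\sqrt{q_i}+\sqrt{k_i}.$$

The segments of all pages partition the session after $d_1$. Their log-likelihood ratios add up to $\ln\big(P(\omega\mid W)/Q(\omega)\big)$, which has expectation $\Delta$. Each $k_i$ is the conditional mean of one of these ratios and is nonnegative. Restricting to $t_i\le\tau$ therefore leaves $\mathbb E\sum_ik_i\le\Delta$. By Minkowski's inequality,

$$\sqrt{\mathbb E\textstyle\sum_ip_i}\le\sqrt{\mathbb E\textstyle\sum_iq_i}+\sqrt\Delta .$$

Together with (6) and (7), this proves (5). ∎

## B. BALANCE OF THE TWO RULES

### B.1. Proof of Lemma 4.3

For geometric depth, $h=m=\rho/(1-\rho)$ and $\Pr[J=j-1]=\Pr[J\ge j]/m$. The depth is independent of the ranking. Given $J=j-1$, the first miss of an independent rollout has the same distribution as $z_j$. Also, $z_j\in O$ implies $y_j\in O$. Therefore

$$\begin{aligned}\Pr[\operatorname{miss}(\omega',S\cup A)\in O]&=\sum_{j\ge1}\Pr[J=j-1]\Pr[z_j\in O]\\&\le\frac1m\sum_{j\ge1}\Pr[J\ge j]\Pr[y_j\in O]=\frac{\mathbb E|A\cap O|}{m}.\qquad∎\end{aligned}$$

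### B.2. Proof of Lemma 4.4

Let $x_s$ be the credit vector before round $s$. Write $x(B)$ for the total credit in $B$, and set $x(\bot)=0$. For any set $O$,

$$\|x_L\|_1\ge x_L(O)\ge\sum_{s<L}\big(G_s\mathbf 1[z_s\in O]-|A_s\cap O|\big).$$

The viewed set and first miss of the returned ranking are distributed as $(A_s,z_s)$ for uniform $s$. Taking expectations and dividing by $hL$ gives (4) with error $\mathbb E\|x_L\|_1/(hL)$. We bound this error in two steps.

*The Euclidean norm.* In one round, $\|x\|_2^2$ increases by at most

$$2G\,x(z)-2x(A)+G^2+J.$$

Condition on $x$. For each integer $u\ge1$, let $\ell_u$ be the number of results with credit at least $u$. These occupy the top $\ell_u$ positions. Since $z\notin A$, the event $x(z)\ge u$ requires $J<\ell_u$. By (1),

$$\mathbb E[G\,x(z)]\le h\sum_u\Pr[J<\ell_u]\le\sum_u\mathbb E\min(J,\ell_u)=\mathbb E\,x(A).$$

As $J\le J^2$, it follows that $\mathbb E\|x_s\|_2^2\le sv$.

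*The total credit.* Let $\sigma$ be the number of positive credits. One round changes $\|x\|_1$ by $\xi=G\mathbf 1[z\ne\bot]-\min(J,\sigma)$. We have $\mathbb E[\xi^2\mid x]\le v$, and (1) gives $\mathbb E[\xi\mid x]\le h\Pr[J\ge\sigma]$. Furthermore,

$$\|x\|_1\le\sqrt\sigma\,\|x\|_2,\qquad\sqrt\sigma\,\Pr[J\ge\sigma]\le\sqrt{\sigma\Pr[J\ge\sigma]}\le\sqrt m.$$

Consequently,

$$\mathbb E\|x_{s+1}\|_1^2\le\mathbb E\|x_s\|_1^2+2h\sqrt{msv}+v.$$

Summing over $s<L$ and using $m\ge1$ yields

$$\left(\frac{\mathbb E\|x_L\|_1}{hL}\right)^2\le\frac43\sqrt{\frac{mv}{h^2L}}+\frac{v}{h^2L}\le\frac23\varepsilon^2+\frac14\varepsilon^4\le\varepsilon^2 .$$

For NBUE depth, $h=m$, and (3) gives $v\le3m^2+m^2+\tfrac14\le5m^2$. ∎

## C. PROOF OF THEOREM 5.1

We use two published results.

**Fact C.1** [Manurangsi 2017, Lemma 9]. *Assume SSEH. For every $\gamma>0$, given a bipartite graph with $n_0$ vertices on each side, it is NP-hard to distinguish whether it contains a biclique with $(1/2-\gamma)n_0$ vertices on each side or contains none with $\gamma n_0$ on each side.*

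**Fact C.2** [Kingman 1962]. *A random walk started at zero, with i.i.d. increments of mean $-\mu<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$.*

### C.1. The Construction

Fix $0<\delta\le1/10$ and apply Fact C.1 with $\gamma=\delta/2$. Let the set $V$ of *rows* consist of the left vertices and a marker $*$. We may assume $n=|V|\ge2/\delta$. Each right vertex defines a *bundle*, namely its set of non-neighbors on the left. The two cases imply the following.

- **Yes case.** Some $C\subseteq V$ with $*\in C$ and $|C|\le(1/2+\delta)n$ contains at least a $1/2-\delta$ fraction of the bundles. Take the complement of the biclique's left side.
- **No case.** Every $C\subseteq V$ with $|C|<(1-\delta)n$ contains at most a $\delta$ fraction of the bundles. Indeed, at least $\gamma n_0$ left vertices lie outside $C$, and they are all adjacent to each right vertex whose bundle lies in $C$.

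Set

$$K=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad c=\lceil K/\delta\rceil,\qquad R=\lceil\delta^{-2}\rceil,\qquad m=nc.$$

Then $nK\le\delta m$ and $1/\delta\le\delta R$.

The results are the initiator and the row–column pairs in $V\times[cR]$. After the initiator come $R$ independent rounds. Round $i$ draws a uniform bundle $e$ and independent uniform columns $a_1,\dots,a_K\in[ci]$. The user first needs $(*,a_1),\dots,(*,a_K)$, and then all of $e\times\{a_1,\dots,a_K\}$ in a fixed order. The marker needs reveal the round and its columns. Since $K$, $c$, and $R$ are constants, all sessions can be listed in polynomial time.

Let $J_1,J_2,\dots$ be the successive depths. By (3), their variance is at most $2m^2$. Fact C.2 gives nonnegative random variables $M_1,M_2$, each of mean at most $m/\delta$, such that

$$(1-\delta)mj-M_1\le J_1+\dots+J_j\le(1+\delta)mj+M_2\quad\text{for all }j\ge0.\tag{8}$$

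### C.2. The Yes Case

Consider the following policy. It first lists the unseen results in the columns revealed so far in the current round, of which there are at most $nK$. It then lists the unseen results of $C\times[cR]$ by increasing column.

Call a query in round $i$ *late* if the seen set just before it does not contain $C\times[ci]$. Let the last late query be the $(j+1)$st query, occurring in round $i$. If there is none, put $i=j=0$.

Each of the first $j$ pages left $C\times[ci]$ incomplete. All but at most $\delta m$ of its viewed positions were therefore spent on that set, and

$$J_1+\dots+J_j-\delta mj\le|C|\,ci\le(1/2+\delta)mi.$$

By (8) and $\delta\le1/10$,

$$j\le(1/2+3\delta)i+\tfrac54M_1/m.\tag{9}$$

Call a round *bad* if its bundle is not contained in $C$, and call a page *short* if its depth is less than $nK$. Every query after the $(j+1)$st is for a result outside the rows $C$. It therefore occurs in a bad round, after all columns of that round have been revealed. Unless its page is short, it is the last query of the round.

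Rounds are bad independently, with a common probability at most $1/2+\delta$. Apply Fact C.2 to the rounds in reverse order. It gives a variable $M_3\ge0$ of mean at most $1/(8\delta)$ such that, for every $k$, at most $(1/2+2\delta)k+M_3$ of the last $k$ rounds are bad.

Let $N_{\rm short}$ count the short pages. Allowing one query for the $(j+1)$st and one for round $i$, we obtain

$$N\le j+2+(1/2+2\delta)(R-i)+M_3+N_{\rm short}.$$

By (3), $\mathbb EN_{\rm short}\le\delta\,\mathbb EN$. Substituting (9) and taking expectations gives

$$(1-\delta)\,\mathbb EN\le(1/2+3\delta)R+2/\delta\le(1/2+5\delta)R.\tag{10}$$

### C.3. The No Case

Fix any policy. Call round $i$ *rich* if, at its start, at least $(1-\delta)^2mi$ of the $mi$ results in $V\times[ci]$ have been seen.

Suppose round $i$ is not rich. Let $C$ be the set of rows in which at least a $1-\delta$ fraction of the first $ci$ columns have been seen. Then $|C|<(1-\delta)n$, so the bundle lies in $C$ with probability at most $\delta$. If the bundle has a row outside $C$, all $K$ needs in that row have been seen with probability at most $(1-\delta)^K\le\delta$. The round thus passes without a query with conditional probability at most $2\delta$. If $F$ counts the non-rich rounds without a query, then $\mathbb EF\le2\delta R$.

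Let $i$ be the last rich round, and let $j$ be the number of queries before it starts. Put $i=j=0$ if no round is rich. By (8) and $\delta m\ge1$,

$$(1-\delta)^2mi\le j+J_1+\dots+J_j\le(1+2\delta)mj+M_2.$$

Hence $j\ge(1-4\delta)i-M_2/m$. Since $N\ge j+(R-i)-F$,

$$\mathbb EN\ge(1-4\delta)R-1/\delta-2\delta R\ge(1-7\delta)R.\tag{11}$$

The ratio between the bounds on $\mathbb EN$ in (11) and (10) tends to 2 as $\delta\to0$. This proves the first claim.

For the second, take $\delta$ small enough that a $(2-\varepsilon)$-approximate policy has $\mathbb EN\le(1-10\delta)R$ in the Yes case. Since $N$ is polynomially bounded, polynomially many simulations estimate $\mathbb EN$ within $\delta R$ with high probability. By (11), this distinguishes the two cases. ∎

## D. PROOF OF THEOREM 5.2

We use a standard consequence of hypercontractivity [O'Donnell 2014, Chapter 10]. If $p$ has degree at most $r$ in independent Bernoulli$(\theta)$ variables, where $\frac1{r+1}\le\theta\le\frac r{r+1}$, then $\|p\|_2$ is at most $\|p\|_1$ times a constant depending only on $r$.

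**LEMMA D.1.** *For every $r$ there is a constant $K_r$ with the following property. Let $C\subseteq B$ be finite sets with $|C|=g^2$, and suppose $\eta=K_r/g\le1/2$. There is a random vector $X\in\{0,1\}^B$ such that:*

*(i) on an event of probability $1-\eta$, $X$ is the indicator of a single uniform element of $C$;*

*(ii) the joint distribution of any $r$ or fewer coordinates does not depend on the choice of $C$.*

PROOF. For $k=1,\dots,r$, let $\mu_k$ be the product Bernoulli measure with parameter $\theta_k=k/(r+1)$. On multilinear polynomials of degree at most $r$, define

$$\Lambda_k(p)=\frac{\mathbb E_{\mu_k}\big[p\sum_{d\in C}(X_d-\theta_k)\big]}{\theta_k(1-\theta_k)}.$$

Then $\Lambda_k(1)=0$. For a nonempty set $I$, the monomial $X_I=\prod_{d\in I}X_d$ satisfies $\Lambda_k(X_I)=|I\cap C|\,\theta_k^{|I|-1}$. Cauchy–Schwarz and the norm comparison give $|\Lambda_k(p)|\le K_r'\,g\,\|p\|_{L^1(\mu_k)}$ for some constant $K_r'$. Set

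$$K_r=r2^rK_r',\qquad\beta_k=(-1)^k\binom rk\frac{r(1-\eta)}{\eta g^2}.$$

The functional $\beta_k\Lambda_k$ has norm at most 1 with respect to $L^1(\mu_k)$. By the Hahn–Banach theorem, it is represented by a function $\phi_k$ with $|\phi_k|\le1$. This function has mean zero, so $(1+\phi_k)\mu_k$ is a probability measure.

With probability $1-\eta$, draw $X$ as in (i). Otherwise draw it from $(1+\phi_k)\mu_k$ for a uniform $k$. For $1\le|I|\le r$,

$$\mathbb EX_I=\frac\eta r\sum_{k=1}^r\theta_k^{|I|}+\frac{(1-\eta)|I\cap C|}{g^2}\Big(\mathbf 1[|I|=1]+\sum_{k=1}^r(-1)^k\binom rk\theta_k^{|I|-1}\Big).$$

The expression in large parentheses is, up to sign, the $r$th finite difference of a polynomial of degree less than $r$. It vanishes. These moments determine the joint distributions in (ii). ∎

*The sessions.* Let $g=\lfloor m^{1/3}\rfloor$ and $b=\lceil m\rceil$. We may assume $g\ge2K_r$, since smaller $m$ are covered by decreasing $c_r$. Take disjoint pools $B_1,\dots,B_g$ of $b$ results each, with fixed texts, and hidden subsets $C_i\subseteq B_i$ of size $g^2$.

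After the initiator come $g$ independent stages. Stage $i$ draws $X$ from Lemma D.1 for $(B_i,C_i)$. It has one step for each $d\in B_i$, in a fixed order. At that step the user needs $d$ if $X_d=1$, and otherwise revisits $d_1$. Call the stage *narrow* if the event in (i) occurs.

*The optimum is bounded.* Consider a policy that keeps a queue, initially $\bigcup_iC_i$, and always lists the unseen queued results first. When a query in stage $i$ asks for a result that was never queued, the policy queues all of $B_i$. This happens at most once per stage and never in a narrow stage, so it happens at most $\eta g=K_r$ times in expectation.

Every other query after the initiator follows a page that failed to exhaust the queue. If a ranking begins with $\ell$ queued results, it fails with probability $\Pr[J<\ell]\le\mathbb E\min(J,\ell)/m$. The expected number of failures is therefore at most the expected number of results ever queued, divided by $m$. Hence

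$$\mathrm{OPT}\le1+K_r+\frac{g^3+K_rb}{m}\le2+3K_r.$$

*Policies of order $r$ are costly.* Choose the sets $C_i$ independently and uniformly. By (ii) and the independence of the stages, nothing available to the policy before stage $i$ depends on $C_i$ or on that stage's vector $X$.

Let $Y_i$ be the number of results of $B_i$ seen at the start of stage $i$. In a narrow stage, the one need from $B_i$ is uniform on $B_i$ and independent of this seen set. The stage therefore contains a query with probability at least $\frac12(1-\mathbb EY_i/b)$.

All results counted by the $Y_i$ were viewed in rankings, so $\sum_i\mathbb EY_i\le m\,\mathbb EN\le b\,\mathbb EN$. Summing over the stages gives $\mathbb EN\ge\frac12(g-\mathbb EN)$, and so $\mathbb EN\ge g/3$. Some fixed choice of the hidden sets attains this bound, and for that choice $\mathbb EN/\mathrm{OPT}\ge g/(6+9K_r)$. ∎

## REFERENCES

- P. Austrin and J. Håstad. 2011. Randomly supported independence and resistance. *SIAM J. Comput.* 40.
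- N. Bansal and S. Khot. 2009. Optimal long code test with one free bit. In *FOCS*.
- C. Brandt, T. Joachims, Y. Yue, and J. Bank. 2011. Dynamic ranked retrieval. In *WSDM*.
- J. Carbonell and J. Goldstein. 1998. The use of MMR, diversity-based reranking for reordering documents and producing summaries. In *SIGIR*.
- P. Diaconis and W. Fulton. 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.
- N. Fuhr. 2008. A probability ranking principle for interactive information retrieval. *Inf. Retr.* 11.
- D. Guan, S. Zhang, and H. Yang. 2013. Utilizing query change for session search. In *SIGIR*.
- A. Gupta, M. Pál, R. Ravi, and A. Sinha. 2005. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *APPROX*.
- S. Jäger and P. Warode. 2023. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031.
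- J. F. C. Kingman. 1962. Some inequalities for the queue GI/G/1. *Biometrika* 49.
- C. Lund, S. Phillips, and N. Reingold. 1999. Paging against a distribution and IP networking. *J. Comput. Syst. Sci.* 58.
- P. Manurangsi. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
- A. Matveev, S. Makeev, A. Krasilnikov, V. Baikalov, S. Liamaev, and K. Khrylchenko. 2026. Session-level optimization for large-scale retrieval using REINFORCE with multi-step off-policy correction. arXiv:2607.02818.
- A. Moffat and J. Zobel. 2008. Rank-biased precision for measurement of retrieval effectiveness. *ACM Trans. Inf. Syst.* 27.
- F. Navidi, P. Kambadur, and V. Nagarajan. 2020. Adaptive submodular ranking and routing. *Oper. Res.* 68.
- R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
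- C. Pabbaraju and A. Vakilian. 2025. New and improved bounds for Markov paging. arXiv:2502.05511.
- P. Raghavendra and D. Steurer. 2010. Graph expansion and the unique games conjecture. In *STOC*.
- K. Raman, P. N. Bennett, and K. Collins-Thompson. 2014. Understanding intrinsic diversity in Web search: Improving whole-session relevance. *ACM Trans. Inf. Syst.* 32, 4, Article 20.
- K. Raman, T. Joachims, and P. Shivaswamy. 2011. Structured learning of two-level dynamic rankings. In *CIKM*.
- S. E. Robertson. 1977. The probability ranking principle in IR. *J. Doc.* 33.
- D. Russo and B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17.
- C. Swamy and D. B. Shmoys. 2012. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41.
- L. Tassiulas and A. Ephremides. 1992. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control* 37.
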